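# One Fairness Constraint Can Reverse a Linear Model's Prediction Exponentially Often

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often trained by minimizing a convex loss subject to a bound, the *slack*, on the disparity between two groups. Nachum and Jiang observed that an individual's prediction need not be monotone in the slack, even for a linear model. We ask how many times it can change. With $d$ features, one linear constraint and a polynomial loss of degree $p$, the worst case lies between $(p-1)^{d-2}$ and $(p-1)^{d-1}$. For non-polynomial losses it is unbounded. Least squares is therefore the only calibrated convex loss that is always slack-consistent. For logistic regression, $12d$ examples with small integer features suffice to move one acceptance probability between 1% and 99% a total of $2^{d-3}$ times, and it is NP-hard to tell whether any slack gets a given individual accepted. Regularization limits this behavior. With ridge penalty $\gamma$ and features in the unit ball, the worst-case number of large reversals is $\Theta(\sqrt{\log(1/\gamma)/\gamma})$, for both logistic regression and support vector machines.

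## 1 INTRODUCTION

Constrained optimization is a standard way to make a classifier satisfy a group fairness criterion. One minimizes the usual training loss while requiring a measure of bias to stay below a chosen slack [6, 15]. The slack is a policy choice, and a person affected by the model may ask what a different choice would have meant for them.

Nachum and Jiang [11] call a learning procedure *slack-consistent* if every individual's prediction is monotone in the slack. They prove this property for randomized post-processing of a Bayes-optimal score, and their experiments show that it fails for a linear model with a single constraint. Hu and Chen [8] trace the solutions of a fair support vector machine and find that stricter fairness can lower group welfare. These findings leave open the size of the failure. If a decision could change only a few times, a short list of cutoffs would still explain it.

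We show that no such list exists in general. The worst-case number of changes grows by a factor of $p-1$ per feature, where $p$ is the degree of the loss. For logistic regression, a small dataset makes the trained weights evaluate a prescribed circuit whose input is the slack. This gives exponentially many reversals and NP-hardness. We then determine, up to a constant factor, how many large reversals survive a ridge penalty.

The closest earlier lower bounds concern piecewise linear solution paths. The regularization paths of the support vector machine [4] and the Lasso [10] can have exponentially many pieces, and Sharma [12] studies the complexity of tuning along the latter. Sugishita and Carvalho [13] prove that bilevel linear programming is NP-complete with one upper-level variable. These results rely on polyhedral structure. Ours hold for smooth, strictly convex, unweighted training losses under a single constraint. Our ridge upper bound is related to the $O(1/\sqrt\varepsilon)$ bounds for approximate solution paths [5, 10]. To our knowledge, the sharp rate with its logarithmic factor is new.

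Several ingredients are borrowed. Sugishita and Carvalho also give successive variables decreasing priority and read a truth assignment from a scalar. Repeated folding appears in depth separations for neural networks [14]. The smoothing and differentiation in Lemma 4 follow Leshno et al. [9]. Making a smooth path follow a piecewise linear one is in the spirit of the tropical central path [1].

## 2 BACKGROUND

A dataset consists of examples $(x_i,a_i,y_i)$, $i=1,\dots,N$, with features $x_i\in\mathbb R^d$, group $a_i\in\{1,2\}$ and label $y_i\in\{0,1\}$. A linear model $\theta\in\mathbb R^d$ gives an individual $x$ the score $\theta\cdot x$, the decision $\mathbb 1[\theta\cdot x>0]$, and the soft prediction $\sigma(\theta\cdot x)$, where $\sigma(z)=1/(1+e^{-z})$.

A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\ell'(0)<0$. For convex functions, this condition at $0$ is equivalent to classification calibration [2]. Examples are the logistic loss $\ln(1+e^{-z})$, the hinge loss $(1-z)_+$ and the squared loss $(1-z)^2$. We write $w(z)$ for an element of $-\partial\ell(z)$. The training objective, with ridge penalty $\gamma\ge0$, is
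$$\mathcal L(\theta)=\frac1N\sum_{i=1}^N\ell\big((2y_i-1)\,\theta\cdot x_i\big)+\frac\gamma2\|\theta\|^2 .$$

The bias of a model is
$$\mathcal B(\theta)=\frac1{|I_1|}\sum_{i\in I_1}\varphi(\theta\cdot x_i)-\frac1{|I_2|}\sum_{i\in I_2}\varphi(\theta\cdot x_i).$$
For demographic parity, $I_a$ is group $a$. For equal opportunity [7], it is the set of positive examples in group $a$. Every result below holds for each of these criteria.

We consider two choices of $\varphi$. With $\varphi=\sigma$, we obtain the *exact bias* of the soft predictions, as defined in [11]. With $\varphi(z)=z$, we obtain a *linear bias* $\mathcal B(\theta)=b\cdot\theta$, which for demographic parity is the covariance constraint of [15] up to scale. At slack $\beta>0$ the learner solves
$$\min_\theta\ \mathcal L(\theta)\quad\text{subject to}\quad|\mathcal B(\theta)|\le\beta. \tag{1}$$

## 3 COUNTING REVERSALS

**Definition 1 (Reversals).** An individual $x\in\mathbb R^d$ has $k$ *reversals* if there are slacks $\beta_0<\dots<\beta_k$ such that (1) has a solution at each $\beta_i$, all solutions at $\beta_i$ give $x$ the same decision, and these decisions alternate. The reversals are *strong* if all the scores involved have absolute value at least $1$.

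Two reversals violate slack-consistency, for hard and soft predictions alike, however ties are broken. As in [11], the individual need not belong to the training set.

All our lower bounds start from a list of vectors, which the next lemma turns into a dataset. We call $u\cdot\theta$ the *margin* of a listed vector $u$.

**Lemma 1 (From lists to datasets).** *Given $b,u_1,\dots,u_n\in\mathbb R^d$, there is a dataset with $N=2n+4$ examples on which (1), with exact or linear bias, is equivalent to*
$$\min_\theta\ \ell(b\cdot\theta)+\sum_{k=1}^n\ell(u_k\cdot\theta)+\frac{\gamma N}{4}\|\theta\|^2\quad\text{subject to}\quad|b\cdot\theta|\le\tau. \tag{2}$$
*Here $\tau\in(0,\infty]$ is a nondecreasing function of $\beta$ that takes every finite positive value.*

*Proof.* Include $(-u_k,1,0)$ and $(-u_k,2,0)$ for each $k$, two copies of $(b,1,1)$, and two copies of $(0,2,1)$. The objective of (2) is $\frac N2\mathcal L-\ell(0)$. The negative examples cancel in demographic parity and do not enter equal opportunity. Hence $\mathcal B(\theta)$ is a positive multiple of $\varphi(b\cdot\theta)-\varphi(0)$, which is an odd, continuous and strictly increasing function of $b\cdot\theta$. ∎

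On these datasets, the hinge relaxation of equal opportunity reads $(1\pm b\cdot\theta)_+\le\beta$. It has the same feasible sets, with $\tau=\beta-1$, so our lower bounds on reversals also apply to it.

Section 4 treats unregularized training, and Section 5 treats ridge regularization. Two supporting lemmas are proved in the appendix.

## 4 CONSTRAINED OPTIMIZATION CAN REVERSE EXPONENTIALLY OFTEN

Throughout this section $\gamma=0$.

### 4.1 General Losses

Let $p$ be the degree of $\ell$, with $p=\infty$ if $\ell$ is not a polynomial. A finite $p$ is even and at least $2$. Let $\mathrm{Rev}_\ell(d)$ be the supremum of the number of reversals over all datasets and individuals in $\mathbb R^d$.

**Theorem 1 (The degree of the loss governs reversals).** *For linear bias, every loss $\ell$ and every $d\ge3$,*
$$(p-1)^{d-2}\le\mathrm{Rev}_\ell(d)\le(p-1)^{d-1}.$$
*The lower bound also holds for exact bias. For linear bias, the minimum-norm solution of (1) is slack-consistent on every dataset if and only if $\ell$ is quadratic.*

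*Proof.* **Upper bound.** Let $p<\infty$, and suppose that $x$ has $k\ge1$ reversals. Then $b\neq0$. Also, $x$ lies in the span of the data, since otherwise the solutions at a given slack would disagree on $x$. Restricting to this span, we may assume that $\mathcal L$ is strictly convex and coercive.

Let $\theta^*$ minimize $\mathcal L$, and choose the sign of $b$ so that $\beta^*=b\cdot\theta^*\ge0$. Let $\theta(t)$ minimize $\mathcal L$ on $\{b\cdot\theta=t\}$. By convexity, the solution at slack $\beta$ is $\theta(\min\{\beta,\beta^*\})$. So there are $t_0<\dots<t_k$ and an open interval of thresholds $r$ for which $x\cdot\theta(t_i)-r$ strictly alternates in sign.

Replace $\mathcal L$ by $\mathcal L+\varepsilon\|\theta\|^2$. The new points $\theta(t_i)$ converge to the old ones as $\varepsilon\to0$, so for small $\varepsilon>0$ the alternation persists on a smaller interval of thresholds. The Hessian is now positive definite, so $\theta(t)$ is smooth. By Sard's theorem, we may take $r$ to be a regular value of $t\mapsto x\cdot\theta(t)$.

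Let $v_1,\dots,v_{d-1}$ be a basis of $b^\perp$. The intermediate value theorem gives $k$ distinct points $\theta(t)$ that solve
$$v_j\cdot\nabla\mathcal L(\theta)=0\quad(1\le j\le d-1),\qquad x\cdot\theta=r.$$
At each such point, the first $d-1$ rows of the Jacobian are independent and their kernel is spanned by $\theta'(t)$. Since $x\cdot\theta'(t)\ne0$, the Jacobian is invertible. Bézout's inequality says that a square polynomial system has at most as many solutions with invertible Jacobian as the product of its degrees [3]. Thus $k\le(p-1)^{d-1}$.

**Lower bound.** Fix an integer $1\le M\le p-1$, and put $m=d-2$ and $k=M^m$. Write $\theta=(c,z_0,\dots,z_m)$, and choose $b$ so that $b\cdot\theta=z_0$. Let $T_M$ be the Chebyshev polynomial of degree $M$. Put $g_1(u)=T_M(2-4u)$, and $g_j=T_M$ for $j\ge2$. For $0\le i\le k$, define targets
$$\zeta_0^i=\tau_i=\frac{2-\cos(\pi i/k)}4,\qquad\zeta_j^i=g_j(\zeta_{j-1}^i)=\cos(M^j\pi i/k)\quad(j\ge1).$$
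The $\tau_i$ increase from $1/4$ to $3/4$, and $\zeta^i_m=(-1)^i$. We will force all solutions of (2) at $\tau_i$ to lie near $(1,\zeta_0^i,\dots,\zeta_m^i)$.

Start with $\eta_m=1/4$ and work down through $j=m,\dots,1$. Lemma 4 and continuity give a finite sum $G_j(c,z_{j-1},z_j)$ of losses of linear forms, a gap $\kappa_j>0$, and a tolerance $0<\eta_{j-1}\le\eta_j$ such that, for every $i$,
$$G_j(c,u,\zeta_j^i\pm\eta_j)\ge G_j(c,u,\zeta_j^i)+\kappa_j\quad\text{whenever }|c-1|,\,|u-\zeta^i_{j-1}|\le\eta_{j-1}. \tag{3}$$

Next we control $c$ and $z_0$. For $\alpha>1$, the function $\alpha\ell(c)+\ell(-c)$ is coercive and has negative derivative at $0$. Its minimizers therefore form a compact interval in $(0,\infty)$. Intervals for different $\alpha$ have disjoint interiors. Indeed, an overlap would make $\ell(-c)$ locally constant, whereas it is strictly increasing for $c>0$. Hence some $\alpha$ gives a unique minimizer $c_0$.

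The function $H(c)=\alpha\ell(c_0c)+\ell(-c_0c)$ then satisfies
$$H(1\pm\eta_0)>H(1),\qquad H(\tau_i-\eta_0)>H(\tau_i)\quad\text{for all }i. \tag{4}$$
These inequalities survive replacing $\alpha$ by a nearby rational and clearing its denominator. Do so, let $\kappa_0$ be the smallest gap in (4), and set $G_0=H(c)+H(z_0)$.

Let $Q_i$ be the box given by $|c-1|\le\eta_0$ and $|z_j-\zeta_j^i|\le\eta_j$ for all $j$. Choose positive integers $n_m,\dots,n_0$, in that order, so that $n_j\kappa_j$ exceeds the oscillation of $\ell(z_0)+\sum_{l>j}n_lG_l$ on every $Q_i$. Then $F=\ell(z_0)+\sum_jn_jG_j$ is an objective of the form (2).

Consider a point of $\partial Q_i$ with $|z_0|\le\tau_i$. Some coordinate is at an endpoint of its range, and for $z_0$ this can only be the lower endpoint. Moving that coordinate to its center preserves feasibility. By (3), (4) and the choice of the $n_j$, it also strictly decreases $F$. By Lemma 3, solutions at $\tau_i$ exist and all lie in $Q_i$. The individual with score $2z_m$ thus has $M^m$ strong reversals. Take $M=p-1$, or let $M\to\infty$ if $p=\infty$.

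**Consistency.** If $p=2$, then $\theta(t)$ is affine in $t$, so every score is monotone in $\beta$. Otherwise $p\ge4$, and the lower bound gives at least three reversals. ∎

### 4.2 Logistic Regression

The datasets above repeat examples many times in order to give earlier coordinates priority. The logistic loss needs no such repetition. Adding $K$ to an example's already large margin multiplies its influence by about $e^{-K}$, so small features can create exponentially separated priorities.

Write $\theta=(c,z_0,\dots,z_m)$, with unit vectors $e_c,e_0,\dots,e_m$. A *circuit* specifies, for each $j\ge1$, a nonempty finite list $\mathcal A_j$ of integer vectors supported on $c,z_0,\dots,z_{j-1}$. For $c>0$, the value $g_j(\theta)$ of gate $j$ is $\max_{\alpha\in\mathcal A_j}\alpha\cdot\theta$, clipped to $[-c,c]$. Put
$$n=\sum_j2(|\mathcal A_j|+1),\qquad W=1+\max_{j}\max_{\alpha\in\mathcal A_j}\|\alpha\|_1.$$

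**Lemma 2 (Logistic regression evaluates circuits).** *From any circuit one can compute, in polynomial time, a dataset with $2n+18$ examples and integer features of magnitude $O(mW\log(nW))$ with the following properties. For each $\tau\in(0,\infty]$, problem (2) with the logistic loss has a unique solution, which is continuous in $\tau$. For some fixed $\tau^*\in(1,1.2)$, this solution satisfies*
$$1<c<1.2,\qquad z_0=\min\{\tau,\tau^*\},\qquad|z_j-g_j(\theta)|<\tfrac18\quad(1\le j\le m).$$

*Proof.* Let $P_j^+$ be the list $\mathcal A_j$ together with $-e_c$. Let $P_j^-$ consist of $0$ and the vectors $\alpha-e_c$ for $\alpha\in\mathcal A_j$. All these vectors have $\ell_1$ norm at most $W$, and
$$g_j(\theta)=\max_{q\in P_j^+}q\cdot\theta-\max_{q\in P_j^-}q\cdot\theta .$$
Let $A$ be the least integer with $e^{A/4}>4nW$. Apply Lemma 1 with $b=e_0$. The list contains three copies of $e_c$, two of $e_0$, one each of $-e_c$ and $-e_0$, and the $n$ *gate vectors*
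$$14AWj\,e_c\pm Ae_j-2Aq\qquad(1\le j\le m,\ q\in P_j^\pm).$$
We call $j$ the level of such a vector and $\pm$ its sign. The objective $F$ is strictly convex, because the list spans $\mathbb R^{m+2}$.

Let $Q$ be the box given by $c\in[1,1.2]$, $|z_0|\le1.2$, and $|z_j|\le2$ for $j\ge1$. On $Q$, every margin at level $j$ is within $6AW$ of $14AWjc$. It is therefore at least $8AWj$, and it is smaller by at least $2A$ than every margin at a later level. We will use $e^{-z}/2\le w(z)\le e^{-z}$ for $z\ge0$.

**Claim 1:** On $Q$, if $j\ge1$ and $|z_j-g_j(\theta)|\ge1/8$, then $\partial F/\partial z_j$ has the sign of $z_j-g_j(\theta)$.

*Proof:* Let $\mu_\pm$ be the smallest margin at level $j$ with sign $\pm$. Then $\mu_+-\mu_-=2A(z_j-g_j(\theta))$. Suppose that $z_j-g_j(\theta)\ge1/8$. The level-$j$ vectors with sign $-$ contribute at least $Ae^{-\mu_-}/2$ to the derivative. Every other vector involving $z_j$ has margin at least $\mu_-+A/4$, and its $z_j$-entry has magnitude at most $2AW$. Their total contribution has magnitude at most
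$$2AWn\,e^{-\mu_--A/4}<Ae^{-\mu_-}/2.$$
The case $z_j-g_j(\theta)\le-1/8$ is symmetric.

**Claim 2:** On $Q$, for $s\in\{c,z_0\}$, the derivative $\partial F/\partial s$ is negative when $s\le1$ and positive when $s=1.2$.

*Proof:* The terms $3\ell(s)+\ell(-s)$ contribute $4\sigma(s)-3$. This is below $-0.07$ for $s\le1$ and above $0.07$ for $s=1.2$. A gate vector at level $j$ contributes at most $16AWj\,e^{-8AWj}\le2e^{-4A}$ in magnitude, and $2ne^{-4A}<0.01$.

Since $|g_j|\le1.2$ on $Q$, the two claims show that moving inward from any face of $Q$ decreases $F$. Such a move preserves $|z_0|\le\tau$. By Lemma 3, the solution exists and lies in the interior of $Q$. Uniqueness and compactness give continuity in $\tau$.

The coordinates $z_j$ with $j\ge1$ are unconstrained, so Claim 1 gives $|z_j-g_j(\theta)|<1/8$. For $\tau=\infty$, Claim 2 gives $z_0=\tau^*\in(1,1.2)$. Convexity then gives $z_0=\min\{\tau,\tau^*\}$ for every $\tau$. ∎

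**Theorem 2 (Exponentially many reversals on a small dataset).** *For every $d\ge3$, there are an individual and a dataset in $\mathbb R^d$, with at most $12d$ examples and integer features of magnitude $O(d\log d)$, for which logistic regression has $2^{d-3}$ reversals under exact or linear bias. The soft prediction alternates between values below $0.01$ and above $0.99$.*

*Proof.* Apply Lemma 2 to $m=d-2$ *folding gates* $\mathcal A_j=\{\pm4e_{j-1}-2e_c\}$. Here $n=6m$, $W=7$ and $N=12d-6$. The ratios $r_j=z_j/c$ satisfy
$$|r_{j-1}|\le\tfrac14\ \Rightarrow\ r_j<-\tfrac78,\qquad\qquad|r_{j-1}|\ge\tfrac34\ \Rightarrow\ r_j>\tfrac78. \tag{5}$$
Call an interval of values of $\tau$ a *$j$-crossing* if $r_j<-7/8$ at one end and $r_j>7/8$ at the other.

We have $0<r_0\le1/4$ at $\tau=1/4$, and $r_0>3/4$ at $\tau=1$. So $[1/4,1]$ is a $1$-crossing. Every $j$-crossing contains a zero of $r_j$, and by (5) this zero splits it into two $(j+1)$-crossings. Hence $[1/4,1]$ splits into $2^{m-1}$ consecutive $m$-crossings. Take $x=6e_m$, and note that $\sigma(21/4)>0.99$. ∎

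**Theorem 3 (Hardness of finding a favorable slack).** *Consider logistic regression with exact or linear bias. Given a dataset and an individual with polynomially bounded integer features, it is NP-hard to distinguish between the following cases.*

1. *The soft prediction is below $0.01$ at every slack.*
2. *The soft prediction is below $0.01$ at all sufficiently small and all sufficiently large slacks, but above $0.99$ at some slack.*

*In particular, deciding whether an individual's decision is monotone in the slack is coNP-hard.*

*Proof.* Take a 3-CNF formula on variables $X_3,\dots,X_m$ and add the clause $\neg X_2$. This does not affect satisfiability. Begin the circuit with $m$ folding gates. A literal is a pair $(j,s)$ with $s=\pm1$. For each clause $C$, add a gate $z_C$ with list $\{4se_j:(j,s)\in C\}$. Finally, add an output gate $z_o$ whose list contains $2e_c-4e_C$ for every clause $C$. Again $W=7$. Apply Lemma 2 and take $x=-6e_o$. The gate estimates give two implications.

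- If some clause $C$ has $sr_j\le0$ for all its literals, then $z_C/c<1/8$. Hence $z_o/c>7/8$, and the prediction is below $0.01$.
- If every clause has a literal with $sr_j\ge1/4$, then every $z_C/c$ exceeds $7/8$. Hence $z_o/c<-7/8$, and the prediction is above $0.99$.

Suppose that the formula is unsatisfiable. At any slack, the assignment $X_j=\mathbb 1[r_j>0]$ falsifies some clause, so we are in case 1.

Suppose instead that $(s_1,\dots,s_m)\in\{\pm1\}^m$ is a satisfying assignment. In a $j$-crossing, start at the end where $s_jr_j>7/8$ and stop when $s_jr_j$ first equals $1/4$. On the resulting subinterval we have $s_jr_j\ge1/4$. For $j<m$, this subinterval is a $(j+1)$-crossing by (5). By induction, some $\tau$ has $s_jr_j\ge1/4$ for all $j\le m$, and there the prediction exceeds $0.99$.

For $\tau\le1/4$ and for $\tau\ge1$, (5) gives $r_2>7/8$, which falsifies $\neg X_2$. So we are in case 2. ∎

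## 5 CONSTRAINED OPTIMIZATION WITH A RIDGE PENALTY

The circuits above use directions in which the loss is extremely flat. A ridge penalty removes such directions, and we now determine how much this helps. Let $\mathrm{Str}(\gamma)$ be the largest possible number of strong reversals under linear bias, when the individual and all training features lie in the Euclidean unit ball. The dimension and the sample size are unrestricted.

**Theorem 4 (Sharp rate under ridge regularization).** *For the logistic loss and for the hinge loss, there are absolute constants $C,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$,*
$$C\sqrt{\frac{\ln(1/\gamma)}{\gamma}}\ \le\ \mathrm{Str}(\gamma)\ \le\ \sqrt{\frac{\ln(1+1/\gamma)}{2\gamma}}.$$
*The upper bound holds for every $\gamma>0$ and every $1$-Lipschitz loss with $\ell(0)\le1$. The lower bound is attained by a training example, with $N=\Theta(1/\gamma)$ and $d=O(\log(1/\gamma))$, and it also holds for exact bias.*

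*Proof of the upper bound.* We bound the length of the solution path. If $b=0$, the path is constant. Otherwise rescale the slack so that $\|b\|=1$. For $\lambda\ge0$, let $\theta(\lambda)$ minimize $\mathcal L(\theta)+\lambda b\cdot\theta$. Let $D(\lambda)$ be the minimum value, and put $\beta(\lambda)=b\cdot\theta(\lambda)$. Choose the sign of $b$ so that $\beta(0)\ge0$.

Strong convexity gives
$$\gamma\|\theta(\lambda)-\theta(\tilde\lambda)\|^2\le(\tilde\lambda-\lambda)\big(\beta(\lambda)-\beta(\tilde\lambda)\big). \tag{6}$$
Thus $\theta(\cdot)$ is Lipschitz, $\beta(\cdot)$ is nonincreasing, and $\gamma\|\theta'\|^2\le-\beta'$ almost everywhere.

The data term of $\mathcal L$ is $1$-Lipschitz, so optimality implies $\|\gamma\theta(\lambda)+\lambda b\|\le1$. Taking the inner product with $b$ gives $\gamma\beta(\lambda)+\lambda\le1$. Hence $\gamma\beta(0)\le1$, and $\beta(\cdot)$ has a first zero $\lambda_0\le1$.

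For $\lambda\le\lambda_0$, the point $\theta(\lambda)$ solves (1) at slack $\beta(\lambda)$. At slacks above $\beta(0)$, the solution is $\theta(0)$. So $\lambda\in[0,\lambda_0]$ traces the entire path.

By the envelope theorem, $D'=\beta$. Since $D(0)\ge0$ and $D(\lambda_0)\le\mathcal L(0)\le1$, integration by parts gives
$$\int_0^{\lambda_0}(\lambda+\gamma)(-\beta')\,d\lambda=\gamma\beta(0)+D(\lambda_0)-D(0)\le2.$$
By the Cauchy–Schwarz inequality,
$$\int_0^{\lambda_0}\|\theta'\|\,d\lambda\le\left(\frac2\gamma\int_0^{1}\frac{d\lambda}{\lambda+\gamma}\right)^{1/2}=\sqrt{\frac{2\ln(1+1/\gamma)}\gamma}.$$
Each strong reversal uses length at least $2$, which proves the bound. ∎

*Proof of the lower bound.* We build $J$ blocks, each active at a different scale of the multiplier $\lambda$. While a block is active, it pushes a shared coordinate $v$ up and down many times. We use the following properties, which hold for both losses and every choice of subgradient:
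$$0\le w\le1,\qquad w(z)\ge\tfrac14\ \text{ for }z<1,\qquad\big|w(z)-\mathbb 1[z<0]\big|\le e^{-|z|}\ \text{ for }|z|\ge2. \tag{7}$$

Fix $J\ge1$, and put $M=16^J$ and $R=320M$. Write $\theta=(c_1,t_1,\dots,c_J,t_J,v)$, and let $b=\sum_{s=1}^J16^{-s}e_{t_s}$. For $1\le k\le4M$, put
$$\xi_k=\frac12+\frac{20(k-1/2)}R\in\Big(\frac12,\frac34\Big),$$
and let the signs $\epsilon_k$ repeat the pattern $+1,-1,-1,+1$. The list consists of one copy of $-e_v$ and, for each block $s$:

- $5R^2$ copies of $e_{c_s}/R$;
- $25R^2$ copies of $e_{t_s}/(2R)$, and $R^2$ copies of $e_{t_s}$;
- six copies of $(\xi_ke_{c_s}-e_{t_s}+\epsilon_ke_v)/2$ for each $k$.

These vectors and $b$ lie in the unit ball. Lemma 1 gives a dataset with $62JR^2\le N\le64JR^2$, in which $x=e_v$ is a training example.

First let $\gamma=2/N$. The objective of (2) is then $\ell(b\cdot\theta)+F(\theta)$, where $F(\theta)=\sum_u\ell(u\cdot\theta)+\|\theta\|^2/2$ and the sum runs over the list. For $16R\le\lambda\le16^{J+1}R$, let $\theta(\lambda)$ minimize $F+\lambda b\cdot\theta$. It is continuous in $\lambda$. Put $\mu_s=16^{-s}\lambda\le R^2/320$. The optimality conditions give
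$$c_s=5R\,w(c_s/R)+E_s,\qquad t_s+\mu_s=\tfrac{25}2R\,w\big(t_s/(2R)\big)+R^2w(t_s)+E_s'. \tag{8}$$
The terms $E_s$ and $E_s'$ come from the last family of vectors, and have magnitude at most $12M<R/20$.

**Claim 1:** We always have $R\le c_s<2R$ and $t_s>0$. If $\mu_s\le R$, then $t_s\ge2R$. If $\mu_s\ge16R$, then $t_s<R/4$.

*Proof:* By (7), each alternative contradicts the corresponding equation in (8).

- If $c_s<R$, the right side is at least $1.2R$. If $c_s\ge2R$, it is below $R$.
- If $t_s\le0$, the right side is at least $R^2/4$, while the left side is at most $R^2/320$.
- If $\mu_s\le R$ and $t_s<2R$, the right side is at least $25R/8-R/20>3R$.
- If $\mu_s\ge16R$ and $t_s\ge R/4$, the right side is at most $12.55R+R^2e^{-R/4}<13R$.

**Claim 2:** $\theta(\lambda)$ is the unique solution of (2) at $\tau=b\cdot\theta(\lambda)$, and this $\tau$ is positive and nonincreasing in $\lambda$.

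*Proof:* Positivity follows from Claim 1, and monotonicity follows as in (6). Every feasible $\theta$ has $b\cdot\theta\le\tau$, so $F(\theta)\ge F(\theta(\lambda))$. Also $\ell(b\cdot\theta)\ge\ell(\tau)$, because $\ell$ is nonincreasing. Strong convexity gives uniqueness.

**Claim 3:** Suppose that $16^sR\le\lambda\le16^{s+1}R$ and $t_s/c_s=1/2+20i/R$, where $i$ is odd and $1\le i<4M$. Then $v\ge1$ if $i\equiv1\pmod4$, and $v\le-1$ if $i\equiv3\pmod4$.

*Proof:* Fix all other coordinates at their optimal values. As a function of $v$, the objective is convex and has subgradient $v+w(-v)-3\Phi(v)$, where
$$\Phi(v)=\sum_{l=1}^J\sum_{k=1}^{4M}\epsilon_k\,w\Big(\frac{\xi_kc_l-t_l+\epsilon_kv}2\Big).$$
We evaluate $\Phi$ at $v=\pm1$.

For $l\ne s$, we have $\mu_l\le R$ or $\mu_l\ge16R$. By Claim 1, all arguments of $w$ in block $l$ then have the same sign and magnitude at least $R/8-1/2$. Since $\sum_k\epsilon_k=0$, these blocks together contribute at most $4MJe^{1/2-R/8}<0.01$ in magnitude.

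In block $s$, we have $\xi_kc_s-t_s=20(c_s/R)(k-i-1/2)$. The $k$th argument is therefore negative exactly when $k\le i$, and its magnitude is at least $10|k-i-1/2|-1/2$. By (7), this block contributes $\sum_{k\le i}\epsilon_k$, up to an error of $2e^{-4.5}/(1-e^{-10})<0.03$.

If $i\equiv1\pmod4$, this partial sum is $1$. The subgradient at $v=1$ is then at most $2-3(0.96)<0$, so the minimizer is at least $1$. If $i\equiv3\pmod4$, the partial sum is $-1$. The subgradient at $v=-1$ is then positive, so the minimizer is at most $-1$. This proves the claim.

Now decrease $\lambda$ from $16^{s+1}R$ to $16^sR$. By Claim 1, the ratio $t_s/c_s$ moves continuously from below $1/4$ to above $1$. Its first visits to the $2M$ values in Claim 3 occur in increasing order of $i$. Doing this for $s=J,\dots,1$ gives $2MJ$ solutions at which the score $v$ is alternately at least $1$ and at most $-1$. By Claim 2 their slacks strictly increase, so $x$ has $2MJ-1$ strong reversals.

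Finally, for any small $\gamma$, take the largest $J$ with $N\le2/\gamma$. Multiply all features, including $x$, by $\sqrt{\gamma N/2}\le1$. With penalty $\gamma$, the rescaled problem has exactly the scores computed above. Consecutive values of $N$ have bounded ratio, so $JM^2=\Theta(1/\gamma)$ and $J=\Theta(\log(1/\gamma))$. Therefore $2MJ-1=\Theta(\sqrt{\log(1/\gamma)/\gamma})$. ∎

## 6 DISCUSSION

A linear model, a convex loss and a single constraint do not keep the effect of the slack simple. Training at one slack is a convex problem, yet asking whether any slack would accept a given person is NP-hard. For linear bias, our results identify two remedies. Least squares restores slack-consistency, and no other calibrated convex loss does. A ridge penalty of order $1/N$ reduces the worst-case number of strong reversals to order $\sqrt{N\log N}$.

These are worst-case results, and they do not predict how many reversals occur on benchmark data. Theorems 2 and 3 concern exact minimizers and an individual outside the training set. They use exponentially narrow ranges of slack and exponentially small differences in loss. The reversals in Theorem 4 are more robust: by strong convexity, they persist for any feasible models whose objective values are within $\gamma/4$ of optimal.

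Some questions remain. The bounds in Theorem 1 differ by one factor of $p-1$. Our upper bounds are proved only for linear bias, and our constructions do not cover the hinge relaxation of demographic parity. It would also be useful to know which distributional assumptions keep the number of reversals bounded.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2018.

[2] P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 2006.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012.

[5] J. Giesen, J. Müller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

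[6] G. Goh, A. Cotter, M. Gupta and M. Friedlander. Satisfying real-world goals with dataset constraints. *NeurIPS*, 2016.

[7] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[8] L. Hu and Y. Chen. Fair classification and social welfare. arXiv:1905.00147, 2019.

[9] M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[10] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[11] O. Nachum and H. Jiang. Group-based fair learning leads to counter-intuitive predictions. arXiv:1910.02097, 2019.

[12] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[13] N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

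[14] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[15] M. B. Zafar, I. Valera, M. Gomez Rodriguez and K. Gummadi. Fairness constraints: Mechanisms for fair classification. *AISTATS*, 2017.

## A Supporting Lemmas

**Lemma 3 (Trapping minimizers in a box).** *Let $F:\mathbb R^d\to\mathbb R$ be convex, let $K$ be closed and convex, and let $Q$ be a compact box that meets $K$. Suppose that no minimizer of $F$ over $K\cap Q$ lies on $\partial Q$. Then $F$ attains its minimum over $K$, and all its minimizers over $K$ lie in the interior of $Q$.*

*Proof.* A minimizer over $K\cap Q$ exists and is interior to $Q$. It is therefore a local minimizer over $K$, and by convexity a global one. If another global minimizer were not interior to $Q$, the segment joining the two would contain a minimizer on $\partial Q$. ∎

**Lemma 4 (A loss of degree $p$ computes polynomials of degree below $p$).** *Let $g$ be a polynomial of degree less than $p$, let $U\subset\mathbb R$ be finite, and let $\eta>0$. There is a finite sum $G(c,u,v)=\sum_k\ell(s_kc+a_ku+r_kv)$, with repeated terms allowed, such that*
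$$G(1,u,g(u)\pm\eta)>G(1,u,g(u))\qquad\text{for all }u\in U.$$

*Proof.* Consider the convex cone of functions of $(u,v)$ generated by all functions $\ell(s+au+rv)$ and all functions of $u$ alone. Let $\mathcal C$ be its closure in the topology of pointwise convergence.

It suffices to show that $(v-g(u))^2\in\mathcal C$. Indeed, some member of the cone then satisfies the finitely many required strict inequalities. Its part that depends only on $u$ cancels from them. Its remaining coefficients can be made rational, and then integral by scaling.

Let $M=\max\{1,\deg g\}<p$. Let $\psi$ be the convolution of $\ell$ with a smooth, compactly supported probability density. Riemann sums show that $\psi(s+au+rv)\in\mathcal C$ for all $s,a,r$. Polynomials of degree at most $M$ are closed under pointwise limits, and $\ell$ is not one of them. We may therefore choose the density so that $\psi$ is not one either. Then none of $\psi',\dots,\psi^{(M+1)}$ vanishes identically.

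Since $\psi$ is convex, there is an $s$ with $\psi''(s)>0$. As $\delta\downarrow0$,
$$\frac{\psi(s+\delta v)+\psi(s-\delta v)-2\psi(s)}{\delta^2}\to\psi''(s)\,v^2,$$
so $v^2\in\mathcal C$.

Let $\mathcal H$ be the set of functions $h$ such that both $v\,h(u)$ and $-v\,h(u)$ belong to $\mathcal C$. It is a linear space, closed under pointwise limits. For all $s$ and $a$,
$$\frac{\psi(s+au\pm\delta v)-\psi(s+au)}\delta\to\pm v\,\psi'(s+au),$$
so $\psi'(s+au)\in\mathcal H$. Differentiating $j$ times with respect to $a$ at $a=0$ gives $u^j\psi^{(j+1)}(s)\in\mathcal H$. For each $0\le j\le M$, a suitable choice of $s$ gives $u^j\in\mathcal H$. Hence $g\in\mathcal H$, and $v^2-2v\,g(u)+g(u)^2\in\mathcal C$. ∎
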